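\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}

\title{Modules and Eigenvalues of Resistor Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Pan showed that a large graph with bounded ratio of edge weights and high security index contains many small modules of low conductance, and hence that its normalized Laplacian has many small eigenvalues. We give a short, self-contained proof of this theorem, over the whole range of its parameters and with explicit constants. The proof rests on one application of Jensen's inequality: if the ratio of the weights is at most $W$, then the stationary average of the logarithm of the degree exceeds the two-dimensional structure entropy by at most $\log_2(2W)$. We also reprove, without concentration inequalities, that the $n$-vertex network of the security model, with fixed parameters and positive affinity exponent, has security index $1-o(1)$ with high probability.
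\end{abstract}

\section{Introduction}\label{sec:int}

Shannon's entropy \cite{S1948}, applied to the degree distribution of a graph $G$, is the number $\HH^1(G)$ of bits needed to name the position of a stationary random walk. Li and Pan \cite{LP2016} observed that fewer bits suffice if the vertices are grouped into modules and a module is named only when the walk enters it. The best grouping gives the {\it two-dimensional structure entropy} $\HH^2(G)$. The number of bits saved is the {\it resistance} of $G$, and the fraction saved is its {\it security index}. Both were studied in \cite{LHLP2016, LZP2017} as measures of how well a network contains a virus.

A graph of high security index is called a {\it resistor graph}. The main structural theorem of Li and Pan \cite[Theorems 9.1 and 9.2]{LP2018} says that, when the ratio of the edge weights is bounded, a constant fraction of the volume of a large resistor graph lies in small modules of low conductance, so that its Laplacian has many small eigenvalues. Their proof needs a lower bound on the entropy of a single module. This is obtained by moving the boundary edges of the module to a vertex of largest degree, comparing the entropies of three distributions, and applying an earlier lower bound on $\HH^1$ to the induced subgraph. An asymptotic argument by contradiction then controls the modules of large conductance. The graphs with $m$ edges and $\HH^2(G)=O(\log\log m)$ receive a separate proof \cite[Theorems 8.1 and 8.4]{LP2018}. We are not aware of other proofs of these results.

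In the present paper, we show that no lower bound for individual modules is needed. The only obstacle is that a module of large volume can have small entropy if its degrees are large. A single use of Jensen's inequality on the whole graph shows that the degrees are small on average whenever $\HH^2(G)$ is small. After that, the volumes and the conductances of the modules are each controlled by taking one expectation. The resulting estimate is not asymptotic, and all the theorems just mentioned follow from it by substitution.

Li and Pan also proved that the security model of \cite{LLPZ2015} generates resistor graphs \cite[Theorem 7.1]{LP2018}. They used Chernoff bounds for the number of colors at all late times and for the size of every color class. We replace these by an estimate of the expected sum of the squares of the class sizes.

Several ingredients come from earlier work, although we prove everything that we use beyond textbook facts. Discarding modules from an optimal partition by Markov's inequality, and partitioning the security model by color, are ideas of \cite{LP2018}. The expression of structure entropy as an average over edges appears in Pan, Zheng and Fan \cite[proof of Theorem 2.1]{PZF2021}. Our use of Jensen's inequality is the standard argument for the lower bound in source coding \cite[Chapter 5]{CT2006}, a bound that also underlies the map equation \cite{RAB2009}. Our conductance estimate is a local form of the inequality $\HH^2(G)\geq\Phi(G)\HH^1(G)$ of \cite{LP2016}, where $\Phi(G)$ is the conductance of $G$. The passage to eigenvalues is, as in \cite{LP2018}, the easy direction of the higher-order Cheeger inequality \cite{LGT2014}.

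The paper is arranged as follows. Section \ref{sec:entropy} gives the definitions and the bound on degrees. Section \ref{sec:resistor} proves the main theorem and its versions for graphs of small structure entropy. Section \ref{sec:security} treats the security model, and Section \ref{sec:con} concludes.

\section{Structure Entropy and Resistance of Graphs}\label{sec:entropy}

Logarithms are to base $2$. A graph $G=(V,E)$ is finite and undirected, with $n$ vertices, $m$ edges, positive edge weights $w_{uv}$, and no loops or isolated vertices. We call $G$ {\it $W$-balanced} if the ratio of any two edge weights is at most $W$. Rescaling the weights changes neither entropies, conductances nor the normalized Laplacian, so we always take the weights to lie in $[1,W]$.

Let $d_v$ be the weighted degree of $v$. For $X\subseteq V$, let $\vol(X)=\sum_{v\in X}d_v$, and let $g(X)$ be the total weight of the edges with exactly one end in $X$. Put $M=\vol(V)$. Then
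$$d_v\geq 1,\qquad |X|\leq\vol(X),\qquad 2m\leq M\leq 2Wm.$$
The {\it conductance} of a nonempty set $X\neq V$ is $\Phi(X)=g(X)/\min\{\vol(X),M-\vol(X)\}$, and we set $\Phi(V)=1$. We also write $q(X)=g(X)/\vol(X)$. Thus $q(X)\leq\Phi(X)$, with equality if $\vol(X)\leq M/2$. For a family $A$ of disjoint sets, $\vol(A)$ is the volume of their union.

\subsection{One- and two-dimensional structure entropy}

In this section and the next, $v$ is a random vertex with the stationary distribution $d_v/M$. The parts of a partition $\PP$ of $V$ are called {\it modules}, and $X_v$ is the module containing $v$. We write the definitions of Li and Pan as expectations.

\begin{definition} (Structure entropy, Li and Pan \cite{LP2016})
Given a partition $\PP$, let
\begin{equation}\label{eqn:h}
h(v)=\log\frac{\vol(X_v)}{d_v}+q(X_v)\log\frac{M}{\vol(X_v)}.
\end{equation}
The structure entropies of $G$ are
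$$\HH^1(G)=\E\log\frac{M}{d_v},\qquad \HH^{\PP}(G)=\E\, h(v),\qquad \HH^2(G)=\min_{\PP}\HH^{\PP}(G).$$
\end{definition}

Both terms in Equation (\ref{eqn:h}) are nonnegative. We often write $\HH^1$ and $\HH^2$ without the argument $G$.

\begin{definition} (Resistance and security index, \cite{LHLP2016, LP2018})
The resistance and the security index of $G$ are
$$\RR(G)=\max_{\PP}\ \E\left[(1-q(X_v))\log\frac{M}{\vol(X_v)}\right],\qquad \theta(G)=\frac{\RR(G)}{\HH^1(G)}.$$
\end{definition}

The quantity in square brackets equals $\log(M/d_v)-h(v)$. This gives the resistance law of \cite{LP2016, LP2018}:
\begin{equation}\label{eqn:law}
\RR(G)=\HH^1-\HH^2,\qquad \theta(G)=1-\HH^2/\HH^1.
\end{equation}

\subsection{Small structure entropy forces small degrees}

\begin{lemma}\label{lem:degree} (Degree lemma)
Every $W$-balanced graph satisfies
$$\log M-\HH^1=\E\log d_v\leq\HH^2+\log(2W).$$
\end{lemma}

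\begin{proof}
The equality is the definition of $\HH^1$. Let $\PP$ attain $\HH^2$. For vertices $x,y$, put $s(x,y)=\vol(X)$ if both lie in the same module $X$, and $s(x,y)=M$ otherwise.

Choose an ordered pair $(u,v)$ of adjacent vertices with probability $w_{uv}/M$. Each of $u$ and $v$ has the stationary distribution, and $\Pr[u\notin X,\ v\in X]=g(X)/M$ for every module $X$. Hence $\HH^2=\E\log(s(u,v)/d_v)$. By Jensen's inequality and $w_{uv}\leq W$,
\begin{align*}
\E\log d_u-\HH^2=\E\log\frac{d_ud_v}{s(u,v)}
&\leq\log\Bigg(\frac{W}{M}\sum_{x,y\in V}\frac{d_xd_y}{s(x,y)}\Bigg)\\
&\leq\log\Bigg(\frac{W}{M}\bigg(\sum_{X\in\PP}\frac{\vol(X)^2}{\vol(X)}+\frac{M^2}{M}\bigg)\Bigg)=\log(2W).\qedhere
\end{align*}
\end{proof}

\section{Modules and Eigenvalues of Resistor Graphs}\label{sec:resistor}

The normalized Laplacian of $G$ is $\mathcal{L}=I-D^{-1/2}(w_{uv})D^{-1/2}$, where $D$ is the diagonal matrix of degrees and $(w_{uv})$ is the weighted adjacency matrix. Let $0=\lambda_1\leq\cdots\leq\lambda_n$ be its eigenvalues. For $x\geq 0$, let $N(x)$ be the largest $k$ with $\lambda_k\leq x$.

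\subsection{The main theorem}

\begin{theorem}\label{thm:main} (Combinatorial and algebraic properties of resistor graphs)
Fix $W\geq 1$, $0<\theta<\phi<1$, and any $\alpha$ with
$$\alpha_0:=1-\frac{1-\theta/\phi}{1+\theta}<\alpha<1.$$
Let $G$ be a $W$-balanced graph with $\theta(G)\geq 1-\theta$, and with $m$ sufficiently large in terms of these constants. Then for every $\varepsilon>0$, there is a family $A$ of disjoint modules such that:
\begin{enumerate}
\item[(1)] $\vol(A)\geq(1-\alpha-\varepsilon)M$;
\item[(2)] $\Phi(X)\leq\phi$ for all $X\in A$;
\item[(3)] $|X|\leq\vol(X)\leq 2^{3\theta\HH^1/\varepsilon}$ for all $X\in A$;
\item[(4)] $N(2\phi)\geq|A|\geq 2(1-\alpha-\varepsilon)\,m\cdot 2^{-3\theta\HH^1/\varepsilon}$.
\end{enumerate}
\end{theorem}

Items (1)--(3) contain Theorem 9.1 of \cite{LP2018}. There $\alpha<1$ is unspecified, and the exponent in (3) is larger by the factor $1/((1-\phi)(1-\epsilon))$, with an auxiliary parameter $0\leq\epsilon<1$. Item (4) contains Theorem 9.2 of \cite{LP2018}, in which that larger exponent is doubled and the count has a further factor $(1-\phi)/W$.

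We prove an estimate that makes no assumption on the security index, and then substitute.

\begin{lemma}\label{lem:module} (Module lemma)
Let $G$ be $W$-balanced, $0<\phi<1$ and $\varepsilon>0$. Put $t=(2\HH^2+\log(2W))/\varepsilon$. There is a family $A$ of disjoint modules, each of conductance at most $\phi$ and volume at most $2^t$, such that
\begin{equation}\label{eqn:module}
\frac{\vol(A)}{M}\geq\frac{\HH^1-\HH^2/\phi-1}{\log M}-\varepsilon
\qquad\text{and}\qquad N(2\phi)\geq|A|\geq\frac{\vol(A)}{2^t}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\PP$ attain $\HH^2$, and let $A$ consist of all its modules of conductance at most $\phi$ and volume at most $2^t$.

{\it Conductance.} If $\Phi(X_v)>\phi$, then $q(X_v)>\phi$ or $\vol(X_v)>M/2$. In either case, Equation (\ref{eqn:h}) gives
$$\log\frac{M}{d_v}=\log\frac{\vol(X_v)}{d_v}+\log\frac{M}{\vol(X_v)}\leq\frac{h(v)}{\phi}+1.$$
For all other vertices we use $\log(M/d_v)\leq\log M$. Taking expectations,
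\begin{equation}\label{eqn:conductance}
\HH^1\leq\HH^2/\phi+1+\Pr[\Phi(X_v)\leq\phi]\cdot\log M.
\end{equation}

{\it Volume.} By Equation (\ref{eqn:h}), $0\leq\log\vol(X_v)\leq h(v)+\log d_v$. By Lemma \ref{lem:degree}, the right side has expectation at most $\varepsilon t$. Markov's inequality gives $\Pr[\vol(X_v)>2^t]\leq\varepsilon$. Since $\vol(A)/M=\Pr[X_v\in A]$, this and (\ref{eqn:conductance}) prove the first inequality in (\ref{eqn:module}). The bound $|A|\geq\vol(A)/2^t$ is immediate.

{\it Eigenvalues.} Let $f:V\to\mathbb{R}$ take a constant value $f_X$ on each $X\in A$ and vanish elsewhere. Edges inside a member of $A$ have $f(x)=f(y)$. On the other edges use $(f(x)-f(y))^2\leq 2f(x)^2+2f(y)^2$. Then
$$\sum_{\{x,y\}\in E}w_{xy}(f(x)-f(y))^2\leq 2\sum_{X\in A}g(X)f_X^2\leq 2\phi\sum_{x\in V}d_xf(x)^2.$$
So the Rayleigh quotient of $\mathcal{L}$ is at most $2\phi$ on the $|A|$-dimensional space of the vectors $D^{1/2}f$. The Courant--Fischer theorem gives $N(2\phi)\geq|A|$.
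\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (\ref{eqn:law}), $\HH^2\leq\theta\HH^1$, so Lemma \ref{lem:degree} gives $(1+\theta)\HH^1\geq\log M-\log(2W)$. For large $m$ we therefore have $\theta\HH^1\geq\log(2W)$, whence $t\leq 3\theta\HH^1/\varepsilon$, and also
$$\frac{\HH^1-\HH^2/\phi-1}{\log M}\geq\frac{(1-\theta/\phi)\HH^1-1}{\log M}\geq 1-\alpha_0-\frac{\log(4W)}{\log M}\geq 1-\alpha.$$
As $M\geq 2m$, the family in Lemma \ref{lem:module} satisfies (1)--(4).
\end{proof}

\subsection{Graphs with small two-dimensional structure entropy}

Other choices of $\phi$ and $\varepsilon$ cover the case in which the security index tends to $1$.

\begin{theorem}\label{thm:small} (Graphs of security index $1-o(1)$)
Fix $W\geq 1$, and let $G$ range over a sequence of $W$-balanced graphs with $m\to\infty$.
\begin{enumerate}
\item[(1)] Fix $c>0$ and $0<\varepsilon<1/2$, and suppose that $\HH^2\leq c\log\log m$. For large $m$, there are disjoint modules of total volume at least $(1-2\varepsilon)M$, each of conductance at most $1/\log^{1-\varepsilon}m$ and volume at most $\log^{3c/\varepsilon}m$. Moreover,
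$$N\left(\frac{2}{\log^{1-\varepsilon}m}\right)\geq\frac{2(1-2\varepsilon)m}{\log^{3c/\varepsilon}m}.$$
\item[(2)] We have $\theta(G)=1-o(1)$ if and only if $\HH^2=o(\log m)$. In that case, there are disjoint modules of total volume $(1-o(1))M$, with maximum conductance $o(1)$ and maximum volume $m^{o(1)}$. Moreover, $\lambda_k=o(1)$ for some $k\geq m^{1-o(1)}$.
\end{enumerate}
\end{theorem}

Item (1) contains Theorems 8.1 and 8.4 of \cite{LP2018}, which are trivial for $\varepsilon\geq 1/2$. Item (2) contains Theorem 8.2 of \cite{LP2018} and the eigenvalue statement announced in its abstract.

\begin{proof}
By Lemma \ref{lem:degree}, the family in Lemma \ref{lem:module} satisfies
\begin{equation}\label{eqn:loss}
\frac{\vol(A)}{M}\geq 1-\varepsilon-\frac{2\HH^2/\phi+\log(4W)}{\log M}.
\end{equation}

For (1), take $\phi=1/\log^{1-\varepsilon}m$. The last term in (\ref{eqn:loss}) is $O(\log\log m/\log^{\varepsilon}m)$. For large $m$ it is at most $\varepsilon$, and $t\leq(3c/\varepsilon)\log\log m$.

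For (2), the equivalence follows from (\ref{eqn:law}) and $\log M-\HH^2-\log(2W)\leq\HH^1\leq\log M$. Take $\phi=\varepsilon=\sqrt{(\HH^2+1)/\log m}=o(1)$. Then the last term in (\ref{eqn:loss}) is $O(\varepsilon)$, and $t=O(\varepsilon\log m)$.

In both cases the eigenvalue bound is the second part of (\ref{eqn:module}).
\end{proof}

\section{Resistance and Security Index in the Security Model}\label{sec:security}

\begin{definition} (Security model, \cite{LLPZ2015, LP2018})
Fix $a>0$, an integer $d\geq 2$, and an initial graph on $n_0\geq 1$ vertices, which have distinct colors and are called seeds. For $i=n_0+1,\ldots,n$, add a vertex as follows.
\begin{enumerate}
\item[(i)] With probability $p_i=1/\log^a i$, independently of the past, it is a seed with a new color. It sends one edge to an earlier vertex chosen in proportion to degree, and $d-1$ edges to uniformly chosen earlier seeds.
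\item[(ii)] Otherwise it takes a uniformly chosen existing color. It sends $d$ edges to earlier vertices of that color, chosen in proportion to degree.
\end{enumerate}
\end{definition}

We regard multiplicities of edges as weights, so the resulting graph $G$ is $W$-balanced for a constant $W$. For large $n$ we have $n\leq M\leq 2dn+O(1)$. Any initial vertex that stays isolated contributes nothing to the entropies. In this section, expectations refer to the construction of $G$.

\begin{theorem}\label{thm:security} (Resistance of the security model)
For fixed $a>0$, $d\geq 2$ and initial graph, with probability $1-o(1)$ as $n\to\infty$,
\begin{enumerate}
\item[(1)] $\RR(G)=(1-o(1))\log n$, and
\item[(2)] $\theta(G)=1-o(1)$.
\end{enumerate}
\end{theorem}

This contains Theorem 7.1 of \cite{LP2018}, where (1) is stated as $\RR(G)=\Omega(\log n)$.

\begin{proof}
After step $i$, let $C_i$ be the number of colors, and let $S_i$ be the sum of the squares of the sizes of the color classes. Put $p=p_n$.

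Partition $G$ by color. Each class $X$ has $\vol(X)-g(X)\leq 2d|X|$. Only seeds create edges between classes, so $\sum_Xg(X)\leq 2dC_n+O(1)$. The degree distribution within $X$ has entropy at most $\log|X|$, and $\vol(X)\geq|X|$. Therefore
\begin{align}
\HH^2&\leq\frac{1}{M}\sum_X\Big((\vol(X)-g(X))\log|X|+g(X)\log M\Big)\nonumber\\
&\leq 2d\log\frac{S_n}{n}+O\left(\frac{C_n\log n}{n}\right),\label{eqn:color}
\end{align}
where the last step uses Jensen's inequality with the weights $|X|/n$.

Separating the steps $i\leq\sqrt n$ gives $\E C_n\leq n_0+\sqrt n+2^anp=O(np)$.

Next we bound $\E S_n$. The first vertex is a seed, and each other vertex is independently a seed with probability at least $p$. So for $n_0\leq i<n$, the variable $C_i$ stochastically dominates $1+B$, where $B$ is binomial with parameters $i-1$ and $p$. By a standard calculation (cf.\ \cite{CS1972}),
$$\E\frac{1}{C_i}\leq\E\frac{1}{1+B}=\int_0^1(1-p+px)^{i-1}\,dx\leq\frac{1}{ip}.$$
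A new seed increases $S_i$ by $1$, and a vertex joining a class $X$ increases it by $2|X|+1$. A uniformly chosen class has mean size $i/C_i$. Hence
$$\E[S_{i+1}-S_i]\leq 1+2i\,\E\frac{1}{C_i}\leq\frac{3}{p}.$$
Since $S_{n_0}=n_0$, we get $\E S_n\leq 3n/p$.

By (\ref{eqn:color}) and the concavity of the logarithm,
$$\E\,\HH^2\leq 2d\log(3/p)+O(p\log n)=O(\log\log n+\log^{1-a}n).$$
Thus $\gamma_n=\E\,\HH^2/\log n$ tends to $0$. By Markov's inequality, $\HH^2\leq\sqrt{\gamma_n}\log n$ with probability at least $1-\sqrt{\gamma_n}$. Finally, $\HH^1\leq\log n$, and Lemma \ref{lem:degree} gives $\HH^1\geq\log n-\HH^2-O(1)$. Both claims now follow from (\ref{eqn:law}).
\end{proof}

\section{Conclusions and Discussion}\label{sec:con}

For graphs with bounded ratio of edge weights, we derived the combinatorial and algebraic properties of resistor graphs from the inequality $\E\log d_v\leq\HH^2+\log(2W)$ and two averaging steps. The argument bounds the volumes of the modules directly, so no conversion from size to volume is needed in counting eigenvalues. It also shows that the constant $\alpha$ of Li and Pan may be any number between $\theta(1+\phi)/(\phi(1+\theta))$ and $1$. We have not determined whether this threshold is best possible. The estimates of \cite{LP2018} for particular families (trees, grids, bounded degree graphs, expanders and complete graphs) and its converse statement, Theorem 8.3, are independent of the results treated here, and we have not revisited them.

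\end{document}
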